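# The Price of Convexity in Learning Tuning Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A general way to tune an online algorithm across tasks is to minimize a convex upper bound on its loss. We determine how much this method can guarantee when the algorithm, its parametrization and the bound may all be chosen freely. Consider linear regression tasks of $n$ rounds, with good predictors in an unknown $r$-dimensional subspace. Call *size* of a convex bound the smaller of its number of parameters and its Lipschitz constant times the diameter of its domain. We prove that no convex bound of size $N$ certifies a regret per task of smaller order than
$$r+\left(\frac{rn}{\log^2 N}\right)^{1/3}.$$
We construct convex bounds that attain this rate up to logarithmic factors in $n$, for all Lipschitz exp-concave losses. A small non-convex bound certifies $O(r\log n)$. Thus, for $r=1$, convex relaxations of polynomial size stop at the exponent $1/3$, and logarithmic regret requires size $\exp(n^{1/2-o(1)})$. The lower bound is unconditional, and it already holds against two fixed predictors.

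## 1 Introduction

When many small learning problems arrive one after another, the earlier ones can be used to tune the algorithm that will solve the later ones. Meunier and Alquier [1] turned this idea into a general recipe. Take an online algorithm with a tuning parameter $\lambda$, and an upper bound $\mathcal L_t(\lambda)$ on its loss on task $t$, called the *meta-loss*. If the meta-loss is convex and Lipschitz, then one gradient or proximal step after each task is enough to compete with the best value of the bound.

They apply the recipe to the online gradient algorithm (OGA) and to exponentially weighted aggregation (EWA) on a finite set. For priors on a continuous space they meet an obstacle: the Kullback–Leibler divergence need not be convex in the parameters of the prior. They suggest replacing it by a convex relaxation [1, Section 5.4].

In this paper we determine how far such relaxations can go. We optimize over the within-task algorithm, the parameter set and the bound together, and we keep only the requirement of convexity. Our test problem is linear regression with a shared subspace. For a shared line in dimension $4n$, the results are as follows, up to logarithmic factors in $n$.

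| Method | Guaranteed regret per task |
|---|---|
| OGA in isolation | $n^{1/2}$ |
| Best convex meta-loss of polynomial size | $n^{1/3}$ |
| Best convex meta-loss of size $\exp(n^\beta)$, $0<\beta\le 1/2$ | $n^{(1-2\beta)/3}$ |
| A non-convex meta-loss with $4n$ parameters | $1$ |

The two middle rows, each with matching upper and lower bounds, are our contribution. The same trade-off holds with the number of tasks in place of the size. In particular, the meta-regret bound of [1] cannot certify logarithmic regret per task before $\exp(n^{1/2-o(1)})$ tasks, however it is instantiated. Without convexity, $O(n)$ tasks suffice.

### 1.1 Related works

Regret bounds are used as meta-losses in [1, 2], and a related online-within-online method is developed in [3]. Convex formulations of subspace learning, based on a trace constraint, are studied in [4, 5, 6, 7]. Even and Massoulié [7] observe that their nuclear norm relaxation appears to need more data per task than its non-convex counterpart. These works analyze particular relaxations and do not rule out better ones. The aggregation strategy of [8] needs no convexity, and we use a version of it for comparison.

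The lower bound of [9] concerns Lipschitz losses and the diameter of the set of task optima. It applies to all learners, so it does not measure the cost of convexity. The closest work is by Saunshi, Zhang, Khodak and Arora [10]. In a statistical model with a shared line, they show that learning the initialization of gradient descent or ridge regression does not help, whereas a two-layer linear network succeeds. Their lower bound covers these two within-task algorithms. Ours, in the online setting, covers every within-task algorithm and every convex meta-loss.

Assos, Brahmbhatt and Hazan [11] show that tracking two recurring comparators under exp-concave losses is computationally hard, assuming a planted clique conjecture. Like them, we compare random labels with a planted model and use the origin as one of the comparators. We restrict convexity instead of running time, and we need no conjecture. Lower bounds against general convex formulations of other problems appear in [12, 13].

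Several of our tools are borrowed. The duality between moment matching and polynomial inequalities is classical in minimax theory [14]. Turning polynomial degree into a spectral bound is the idea of the pattern matrix method [15]. Passing from a convex formulation to a low-rank matrix has a counterpart in [13]. Our upper bound combines the online Newton step [16], a conic lifting as in [17], and a parametrization by moments as in [18]. To our knowledge, the trade-off and the two constructions that establish it are new.

### 1.2 Organization of the paper

Section 2 defines convex schemes and their size. Section 3 states the lower bounds and their consequences. Section 4 constructs a scheme that matches them and discusses the non-convex case. All proofs are in Section 5.

## 2 Notations and preliminaries

The letters $c,C$ denote positive absolute constants. We write $\|v\|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $\preceq$ for the positive semidefinite order. The decision space is $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le1\}$.

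A task is a sequence $\ell=(\ell_1,\dots,\ell_n)$ of losses. In round $i$ the learner chooses $\theta_i\in\Theta$, then observes $\ell_i$ and pays $\ell_i(\theta_i)$.

**Assumption 2.1.** Each $\ell_i:\Theta\to[0,4]$ is differentiable, $\|\nabla\ell_i\|\le4$, and for all $\theta,\theta'\in\Theta$,
$$\ell_i(\theta)\ge\ell_i(\theta')+u+\frac{u^2}{16},\qquad\text{where } u=\nabla\ell_i(\theta')^\top(\theta-\theta').$$

Differentiable Lipschitz exp-concave losses satisfy this after an affine rescaling [16, Lemma 3]. So do *regression tasks*, in which $\ell_i(\theta)=(y_i-x_i^\top\theta)^2$ with $\|x_i\|\le1$ and $|y_i|\le1$. Our lower bounds use only regression tasks. Our upper bounds hold under Assumption 2.1.

A *scheme* consists of a nonempty convex set $\Lambda\subset\mathbb R^p$, a within-task strategy $(\theta_i^\lambda)_{i\le n}$ for each $\lambda\in\Lambda$, and a meta-loss $\mathcal L_\ell:\Lambda\to\mathbb R$ for each task, such that
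$$\sum_{i=1}^n\ell_i(\theta_i^\lambda)\le\mathcal L_\ell(\lambda)\qquad\text{for all }\ell\text{ and }\lambda.\tag{2.1}$$
The scheme is *convex* if every $\mathcal L_\ell$ is convex. Its *size* is
$$N=\min(p,\,LD),$$
where $L$ is a common Lipschitz constant of the meta-losses and $D$ is the diameter of $\Lambda$. If either is infinite, we set $N=p$. We impose no form on $\mathcal L_\ell$ and no limit on computation.

For a finite subset $A$ of $\Theta$, or a subspace $A$ of $\mathbb R^d$, put
$$\mathcal E_\ell(A)=\min_{\theta\in A\cap\Theta}\sum_{i=1}^n\ell_i(\theta).$$
The regret that a scheme *certifies* against $r$-dimensional subspaces, once perfectly tuned, is
$$\mathcal R_r=\sup_{\dim U=r}\ \inf_{\lambda\in\Lambda}\ \sup_\ell\ \{\mathcal L_\ell(\lambda)-\mathcal E_\ell(U)\}.$$

For a sequence of $T$ tasks we write $\mathcal L_t$ and $\mathcal E_t$. Suppose that $\Lambda$ is closed and that the meta-losses are convex and $L$-Lipschitz. The online gradient meta-strategy (OGMS) sets $\lambda_{t+1}=\Pi_\Lambda[\lambda_t-\alpha\nabla\mathcal L_t(\lambda_t)]$, where $\Pi_\Lambda$ is the projection on $\Lambda$ and the subgradients have norm at most $L$. The proof of [1, Proposition 3.1] shows that
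$$\sum_{t=1}^T\mathcal L_t(\lambda_t)\le\mathcal U_T:=\inf_{\lambda\in\Lambda}\left\{\sum_{t=1}^T\mathcal L_t(\lambda)+\frac{\alpha TL^2}2+\frac{\|\lambda-\lambda_1\|^2}{2\alpha}\right\}.\tag{2.2}$$
The proximal meta-strategy (OPMS) of [1] has the same guarantee.

Our results are expressed with the rate
$$\psi(N)=r+\left(\frac{rn}{\log^2(2+N)}\right)^{1/3}.$$

## 3 Lower bounds for convex meta-losses

### 3.1 The general case

**Theorem 3.1.** *Let $1\le r\le\sqrt n$ and $d\ge4n$. Consider any convex scheme of size $N$ for regression tasks. There are a set $A\subset\Theta$ of $2^r$ points, contained in an $r$-dimensional subspace, and a finitely supported distribution $Q$ on regression tasks, such that*
$$\mathbb E_{\ell\sim Q}\big[\mathcal L_\ell(\lambda)-\mathcal E_\ell(A)\big]\ge c\,\psi(N)\qquad\text{for every }\lambda\in\Lambda.$$
*In particular, $\mathcal R_r\ge c\,\psi(N)$.*

The inequality holds for every $\lambda$. On independent tasks drawn from $Q$, neither more tasks nor a better meta-strategy can remove the gap.

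The exponent can be explained as follows, for $r=1$. The hard task has $s$ orthogonal inputs, each repeated $n/s$ times with random labels. Predictions of magnitude $\sqrt{s/n}$ that follow the signs of the label averages gain order $s$. A unit vector can make predictions as large as $1/\sqrt s$ on all these inputs. We show that the useful predictions can be hidden among large useless ones, without changing any moment of degree at most $k$, when they are $k\sqrt s$ times smaller. This gives $s^3\asymp n/k^2$. We then randomize the inputs so that a scheme of size $N$ is sensitive only to moments of degree $k=O(\log N)$.

### 3.2 Special cases: priors and affine predictors

The proof uses only one property of the within-task strategy: it cannot predict a fresh random sign. Theorem 3.1 therefore also holds for strategies that see the inputs in advance and output arbitrary real predictions. It holds for randomized strategies too, when (2.1) bounds their expected loss.

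This covers the generalized Bayesian and variational methods of [1, Section 5.4]. For $r=1$, the set $A$ has two points, and EWA with the uniform prior on $A$ has constant regret against them. Yet no convex bound of polynomial size certifies less than $c\,n^{1/3}/\log^{2/3}(2+N)$ for all such pairs. This is so for every family of priors, every divergence and every parametrization.

In general, the theorem concerns the guarantee and not the actual loss. This is unavoidable, since any family of strategies admits the constant meta-loss $4n$. The two coincide when the actual loss is convex in $\lambda$ and is used as the meta-loss. An example is a predictor that is affine in $\lambda\in\mathbb R^p$, such as a linear readout of arbitrary fixed features of the past data and the current input. For such a predictor, every rule that chooses $\lambda_t$ before task $t$ has expected actual regret at least $cT\psi(p)$ on independent tasks from $Q$.

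### 3.3 Meta-regret in arbitrary dimension

One may try to escape Theorem 3.1 by using a very large scheme. The last two terms of (2.2) prevent this.

**Theorem 3.2.** *Let $1\le r\le\sqrt n$ and $d\ge4n$. Consider any convex $L$-Lipschitz scheme with $\Lambda$ closed, of any dimension and diameter. For all $T\ge1$, $\alpha>0$ and $\lambda_1\in\Lambda$, there are a set $A$ as in Theorem 3.1 and $T$ regression tasks such that*
$$\mathcal U_T\ge\sum_{t=1}^T\mathcal E_t(A)+c\,T\,\psi(nT).$$

For $r=1$, the bound (2.2) can thus certify a regret $R$ per task only if $\log(2+nT)\ge c\sqrt{n/R^3}$.

## 4 Example: a nearly optimal convex scheme

Fix integers $1\le r\le d$ and $1\le k\le\sqrt n/r$, and set
$$K=\left(\frac{rn}{k^2}\right)^{1/3},\qquad a=\frac Kr,\qquad\delta=aK,\qquad h=k^2\delta=\frac nK.$$
We have $K\ge r$, and all four numbers lie in $[1,n]$.

### 4.1 The within-task strategy

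The tuning parameter consists of the first $k$ moments of a prior on subspaces. Let $\mathcal P$ be the set of orthogonal projectors of rank $r$ in $\mathbb R^d$. Define
$$\phi(P)=(P,P^{\otimes2},\dots,P^{\otimes k}),\qquad\Lambda=\operatorname{conv}\phi(\mathcal P).$$
The set $\Lambda$ is compact. For each $\lambda\in\Lambda$, fix a finitely supported distribution $\pi_\lambda$ on $\mathcal P$ with $\mathbb E_{\pi_\lambda}\phi(P)=\lambda$.

The strategy works in $\mathbb R^{d+1}$, and we extend each $P$ by a zero row and column. After playing $\theta_i$, it computes $g_i=\nabla\ell_i(\theta_i)$ and
$$z_i=\tfrac18\,(-g_i,\ g_i^\top\theta_i),\qquad Z_i=\sum_{j\le i}z_j,\qquad H_i=\sum_{j\le i}z_jz_j^\top.$$
Let $\mathcal C=\{\tau(\theta,1):\tau\ge0,\ \theta\in\Theta\}$. Given a positive definite matrix $S_i$, put
$$v_{i+1}=\operatorname*{argmin}_{v\in\mathcal C}\big\{-2Z_i^\top v+\|v\|^2_{H_i+S_i^{-1}}\big\},\qquad i\ge0.\tag{4.1}$$
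The next decision is defined by $v_{i+1}=\tau(\theta_{i+1},1)$, with $\theta_{i+1}=0$ if $v_{i+1}=0$.

It remains to choose $S_i$. With $J=\operatorname{diag}(h,\dots,h,1)$, let
$$
\begin{aligned}
W_i&=J-J(J+H_i)^{-1}J,\\
\Sigma_i(P)&=a\,P(\delta I+PW_iP)^{-1}P,\\
S_i&=J^{-1}+\mathbb E_{\pi_\lambda}\Sigma_i(P).
\end{aligned}\tag{4.2}
$$
The matrix $W_i$ is the accumulated curvature, capped at $h$. Because $h/\delta=k^2$, the matrix $\Sigma_i(P)$ is within a constant factor of a polynomial of degree $k$ in $P$. This is why $k$ moments of the prior are enough.

### 4.2 Explicit meta-regret bound

Put $B=55K\,(1+\log(1+k^2))$ and $L=3n^3(12n)^k$. Define
$$\mathcal L_\ell(\lambda)=B+\inf_\rho\Big\{\mathbb E_\rho\,\mathcal E_\ell(\operatorname{range}P)+L\,\big\|\mathbb E_\rho\phi(P)-\lambda\big\|\Big\},\tag{4.3}$$
where $\rho$ ranges over the finitely supported distributions on $\mathcal P$. A distance between moments replaces the usual divergence between posterior and prior.

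**Theorem 4.1.** *Under Assumption 2.1, equations (4.1)–(4.3) define a convex $L$-Lipschitz scheme with $p\le2d^{2k}$, $LD\le(12n)^{5k}$ and*
$$\mathcal R_r\le55\left(\frac{rn}{k^2}\right)^{1/3}\big(1+\log(1+k^2)\big).$$

Together with Section 3, this determines the optimal rates.

**Corollary 4.2.** *Let $1\le r\le\sqrt n$ and $d\ge4n$.*

*(i) For $N\ge(12n)^5$, the infimum of $\mathcal R_r$ over convex schemes of size at most $N$ lies between $c\,\psi(N)$ and $C\,\psi(N)\log^{5/3}(2n)$.*

*(ii) For $T\ge(12n)^{10}$, there are a convex Lipschitz scheme and a step $\alpha$ such that, on every sequence of $T$ tasks,*
$$\mathcal U_T\le\inf_{\dim U=r}\sum_{t=1}^T\mathcal E_t(U)+C\,T\,\psi(nT)\log^{5/3}(2n).$$

For $k=1$, the parameter set is $\{\Sigma:0\preceq\Sigma\preceq I,\ \operatorname{tr}\Sigma=r\}$, and $\mathcal R_r=O((rn)^{1/3})$. Hence no convex scheme of polynomial size improves on a trace-constrained matrix parameter by more than a factor $O(\log^{2/3}n)$.

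### 4.3 Discussion of the non-convex case

The next statement follows from standard arguments [8, 16]. It shows that convexity is the cause of the lower bounds.

**Proposition 4.3.** *Under Assumption 2.1, there is a $4n$-Lipschitz scheme, not required to be convex, with $p=rd$ and $\mathcal R_r\le Cr\log(2n)$. There is also a learner whose total loss on any $T$ tasks is at most*
$$\inf_{\dim U=r}\sum_{t=1}^T\mathcal E_t(U)+C\,Tr\log(2n)+C\,rd\log(2nT).$$

## 5 Proofs

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. We use its extremal property: if a polynomial $q$ of degree at most $j$ satisfies $|q|\le1$ on $[-1,1]$, then
$$|q(x)|\le\mathsf T_j(x)\le\big(x+\sqrt{x^2-1}\big)^j\qquad\text{for }x\ge1.\tag{5.1}$$

Two lemmas prepare the proof of Theorem 3.1. In both, $s,k\ge1$ are integers, $\sigma$ is uniform on $\{-1,1\}^s$, $\mathbf 1=(1,\dots,1)$, and
$$\varepsilon=\frac1{125\,k\sqrt s}.$$

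**Lemma 5.1.** *If a polynomial $f$ of total degree at most $k$ is nonnegative on $[-1,1]^s$, then*
$$f(\varepsilon\mathbf 1)\le e\max_{0\le\tau\le1}\mathbb Ef(\tau\sigma).$$

*Proof:* by homogeneity, it suffices to prove $f(\varepsilon\mathbf 1)\le e$ when the maximum is at most $1$.

For $0\le u\le\tau\le1$, let $X$ have independent coordinates in $\{-\tau,\tau\}$ with mean $u$. Then $\mathbb EX_j^{2l}=\tau^{2l}$ and $\mathbb EX_j^{2l+1}=u\tau^{2l}$. Hence $\mathbb Ef(X)=F(\tau^2,u)$ for a polynomial $F$ of degree at most $k/2$ in its first variable and at most $k$ in its second. Define
$$\omega(u)=(k\sqrt s\,u)^{2/3},\qquad M=\max_{0\le u\le\tau\le1}F(\tau^2,u)\,e^{-25\omega(u)}.$$
We will prove $M\le\sqrt M$. This gives $M\le1$, and so $f(\varepsilon\mathbf 1)=F(\varepsilon^2,\varepsilon)\le e^{25\omega(\varepsilon)}=e$.

By continuity we may take $0<u\le\tau\le1$. Write $\omega=\omega(u)$, $b=u/\tau$ and $b'=2b/(1+b^2)$. We have
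$$F(\tau^2,u)=\mathbb E\Big[f(\tau\sigma)\prod_j(1+b\sigma_j)\Big],\qquad(1+b\sigma_j)^2=(1+b^2)(1+b'\sigma_j).$$
Note that $b'\tau\le\min(2u,\tau)$ and $25\cdot2^{-1/3}<20$. Since $f\ge0$, the Cauchy–Schwarz inequality gives
$$F(\tau^2,u)\le(1+b^2)^{s/2}F(\tau^2,b'\tau)^{1/2}\le\sqrt M\exp\Big(20\,\omega+\frac{su^2}{2\tau^2}\Big).\tag{5.2}$$

Suppose first that $\omega\le k/2$. Put $\tau_0=\omega/k\le1/2$, so that $su^2/\tau_0^2=\omega$. If $\tau\ge\tau_0$, then (5.2) is at most $\sqrt M e^{20.5\omega}$. If $\tau<\tau_0$, then $u<\tau_0$, so the polynomial $F(\cdot,u)$ takes values in $[0,\sqrt Me^{20.5\omega}]$ on $[\tau_0^2,1]$. By (5.1), extending this bound to $[0,\tau_0^2]$ costs a factor of at most
$$\Big(\frac{1+\tau_0}{1-\tau_0}\Big)^{k/2}\le e^{3k\tau_0/2}=e^{1.5\omega}.$$
In both cases, $F(\tau^2,u)\le\sqrt Me^{22\omega}$.

Suppose now that $\omega>k/2$. Let $u_1<u$ satisfy $\omega(u_1)=k/2$. By the previous case, $F(\tau^2,\cdot)$ takes values in $[0,\sqrt Me^{11k}]$ on $[0,u_1]$. Put $x=2\omega/k=(u/u_1)^{2/3}>1$. Then (5.1) gives
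$$F(\tau^2,u)\le\sqrt Me^{11k}\Big(\frac{4u}{u_1}\Big)^k=\sqrt Me^{k(11+\log4+1.5\log x)}\le\sqrt Me^{12.5kx}=\sqrt Me^{25\omega}.$$
Thus $M\le\sqrt M$. $\square$

**Lemma 5.2.** *There are probability distributions $\pi$ and $\rho'$ on $[-1,1]^s$ such that $\pi$ is invariant under sign changes of the coordinates, and $\pi$ has the same moments of total degree at most $k$ as*
$$\rho=\tfrac13\delta_{\varepsilon\mathbf 1}+\tfrac23\rho'.$$

*Proof:* consider the moment vectors of all mixtures of the laws of $\tau\sigma$, $\tau\in[0,1]$. Consider also the moment vectors of all distributions $\frac13\delta_{\varepsilon\mathbf 1}+\frac23\rho'$. These two sets are compact and convex. If they were disjoint, separation would give a polynomial $f$ of degree at most $k$ with
$$\max_\tau\mathbb Ef(\tau\sigma)<\tfrac13f(\varepsilon\mathbf 1)+\tfrac23\min_{[-1,1]^s}f.$$
After adding a constant, we may assume that the minimum is $0$. This contradicts Lemma 5.1, as $e<3$. $\square$

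*Proof of Theorem 3.1:* set
$$k=\big\lceil\log_2\big(10^{11}(1+N)^{3/2}\big)\big\rceil,\qquad s=\Big\lfloor\frac1{25}\Big(\frac n{r^2k^2}\Big)^{1/3}\Big\rfloor,\qquad\kappa=\frac{r\max(s,1)}{100}.$$
Since $k\le C\log(2+N)$, we have $\kappa\ge c\,\psi(N)$. We prove the lower bound $\kappa$.

Our tasks present some orthonormal inputs $x_j$, each $h$ times, with labels in $\{-1,1\}$. The integer $h$ is chosen below and is local to this proof. This takes $n'\le n$ rounds, and the other rounds have input and label $0$. If $G_j$ is the sum of the labels of $x_j$, then
$$n'-\sum_i\ell_i(\theta)=\sum_j\big[2G_j\,x_j^\top\theta-h\,(x_j^\top\theta)^2\big].\tag{5.3}$$
For independent uniform labels, $\mathbb EG_j^2=h$ and $\mathbb EG_j^4\le3h^2$, so $\mathbb E|G_j|\ge\sqrt{h/3}$ by Hölder's inequality. Every prediction of a fresh uniform sign has expected square loss at least $1$. Hence, for fixed inputs and uniform labels $y$, (2.1) gives
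$$\mathbb E_y\,\mathcal L_\ell(\lambda)\ge n'\qquad\text{for all }\lambda\in\Lambda.\tag{5.4}$$

If $s=0$, take the first $r$ basis vectors as inputs, $h=\lfloor n/r\rfloor\ge r$, and uniform labels. Let $A=\{\pm1/(2\sqrt h)\}^r\times\{0\}^{d-r}$. By (5.3) and (5.4), the expected gap is at least $r(1/\sqrt3-1/4)\ge\kappa$. From now on, $s\ge1$.

*Step 1: the tasks and the comparators.* With $\varepsilon$ as in the lemmas, define the integers
$$h=rs/\varepsilon^2,\qquad m=4/\varepsilon^2.$$
Then $n'=rsh=(25s)^3r^2k^2\le n$ and $rsm=4h\le d$. Index $rsm$ coordinates of $\mathbb R^d$ by triples $(b,j,l)$, with $b\le r$, $j\le s$ and $l\le m$. We call $b$ the block.

A task is specified by $\xi\in\{-1,1\}^{rsm}$ and labels $y\in\{-1,1\}^{n'}$. It has $rs$ orthonormal inputs $x_{bj}$. The input $x_{bj}$ has entries $\xi_{bjl}/\sqrt m$ at the coordinates $(b,j,l)$, $l\le m$, and vanishes elsewhere.

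For $w\in\{-1,1\}^{rsm}$, let $w_b\in\mathbb R^d$ agree with $w$ on block $b$ and vanish elsewhere. Define
$$A_w=\Big\{\sum_{b\in\mathcal B}\frac{w_b}{2\sqrt{rsm}}:\ \mathcal B\subset\{1,\dots,r\}\Big\},\qquad\Delta(\xi,y,w)=n'-\mathcal E_{\xi,y}(A_w).$$
The set $A_w\subset\Theta$ has $2^r$ points, contains $0$, and spans $r$ dimensions. By (5.3),
$$0\le\Delta\le\sum_{b,j}G_{bj}^2/h.\tag{5.5}$$

*Step 2: a null law and a planted law.* We define two laws $\mathbb P_0$ and $\mathbb P_1$ for $(\xi,y,w)$, using Lemma 5.2.

1. Draw $y$ and $w$ uniformly and independently.
2. Under $\mathbb P_0$, draw $\mu_1,\dots,\mu_r$ independently from $\pi$. Under $\mathbb P_1$, draw them independently from $\rho$, then multiply each $\mu_{bj}$ by $\operatorname{sign}G_{bj}$, where $\operatorname{sign}0=1$.
3. With probability $1/2$, replace the whole array $\mu$ by $0$.
4. Draw independent signs $\zeta_{bjl}$ with means $\mu_{bj}/2$, and set $\xi_{bjl}=\zeta_{bjl}w_{bjl}$.

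Under both laws, $w$ is uniform and independent of $(y,\zeta)$. Therefore $(\xi,y)$ is uniform under both laws. Under $\mathbb P_0$, the labels $y$ are independent of $(\xi,w)$. Item 3 also gives $\mathbb P_0\ge\frac12\mathbb P_*$, where $\mathbb P_*$ is the uniform law on triples.

We claim that for all vector-valued functions $\Phi(\xi,y)$ and $\Psi(w)$,
$$\big|\mathbb E_1\Phi^\top\Psi-\mathbb E_0\Phi^\top\Psi\big|\le2^{-k}\big(\mathbb E_*\|\Phi\|^2\big)^{1/2}\big(\mathbb E_*\|\Psi\|^2\big)^{1/2}.\tag{5.6}$$
To see this, fix $y$ and expand both functions in the Fourier–Walsh basis. Under either law,
$$\mathbb E[\Phi^\top\Psi\mid y]=\sum_I\widehat\Phi_y(I)^\top\widehat\Psi(I)\ \mathbb E\Big[\prod_{i\in I}\zeta_i\,\Big|\,y\Big].$$
The last factor is $2^{-|I|}$ times a moment of $\mu$ of degree $|I|$. For $|I|\le k$ it is the same under both laws, by moment matching and the sign invariance of $\pi$. For $|I|>k$, the two values differ by at most $2\cdot2^{-(k+1)}$. The Cauchy–Schwarz inequality and Parseval's identity give (5.6).

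Next, we claim that
$$\mathbb E_1\Delta\ge rs/48.\tag{5.7}$$
Call block $b$ *aligned* if $\mu_b$ came from the component $\delta_{\varepsilon\mathbf 1}$ of $\rho$ and was not replaced by $0$. This event has probability $1/6$ and is independent of $y$. Take the point $\theta\in A_w$ for which $\mathcal B$ is the set of aligned blocks. The other blocks contribute $0$ to (5.3). In an aligned block,
$$x_{bj}^\top\theta=\frac{\bar\zeta_{bj}}{2\sqrt{rs}},\qquad\text{where }\bar\zeta_{bj}=\frac1m\sum_l\zeta_{bjl}.$$
Given $y$ and alignment, $\bar\zeta_{bj}$ has mean $\frac\varepsilon2\operatorname{sign}G_{bj}$ and second moment at most $\varepsilon^2/4+1/m=\varepsilon^2/2$. Each of the $s$ terms of this block in (5.3) therefore has conditional expectation at least
$$\frac{\mathbb E|G_{bj}|}{2\sqrt h}-\frac18\ge\frac1{2\sqrt3}-\frac18\ge\frac18.$$
This proves (5.7).

*Step 3: using convexity.* We recall the theorem of Fan, Glicksberg and Hoffman [19]. Given finitely many real convex functions on a convex set, either they are all negative at some point, or some convex combination of them is nonnegative everywhere.

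For each $w$, apply it to the functions $\mathcal L_{\xi,y}-\mathcal E_{\xi,y}(A_w)-\kappa$, indexed by $(\xi,y)$. If the second alternative holds for some $w$, its weights define $Q$ and the theorem is proved. Suppose instead that for each $w$ there is $\lambda_w\in\Lambda$ with
$$\mathcal L_{\xi,y}(\lambda_w)<\mathcal E_{\xi,y}(A_w)+\kappa\qquad\text{for all }(\xi,y).\tag{5.8}$$
We will derive a contradiction.

Let $\bar\lambda_\xi=\mathbb E_0[\lambda_w\mid\xi]$. All weights in this average are positive, so $\bar\lambda_\xi$ lies in the relative interior of the polytope $\operatorname{conv}\{\lambda_w\}$. The restriction of $\mathcal L_{\xi,y}$ to the polytope has a subgradient $g_{\xi,y}$ at this point, parallel to its affine hull. Its norm is at most $L$. Define
$$F(\xi,y,w)=n'+\kappa-\mathcal L_{\xi,y}(\bar\lambda_\xi)-g_{\xi,y}^\top(\lambda_w-\bar\lambda_\xi).$$
The subgradient inequality and (5.8) give $F\ge\Delta$. Under $\mathbb P_0$, the last term has mean zero given $(\xi,y)$. Since $\bar\lambda_\xi$ does not depend on $y$, (5.4) applies to it. Thus
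$$F\ge\Delta\ge0\qquad\text{and}\qquad\mathbb E_0F\le\kappa=rs/100.\tag{5.9}$$

*Step 4: the case $N=LD$.* Fix $\lambda_0\in\Lambda$. Then $F$ is the sum of $-g_{\xi,y}^\top(\lambda_w-\lambda_0)$ and a function of $(\xi,y)$. That function has the same mean under both laws. By (5.6), (5.7) and (5.9),
$$\frac{rs}{48}\le\mathbb E_1F\le\frac{rs}{100}+2^{-k}LD\le\frac{rs}{100}+10^{-11},$$
which is false.

*Step 5: the case $N=p$.* Every function $F(\xi,y,\cdot)$ lies in the span of the constant function and the coordinates of $w\mapsto\lambda_w$. This space has dimension $p'\le p+1$. Give it the norm $\|f\|_1=\mathbb E_*|f(w)|$. By Auerbach's lemma, it has a basis $f_1,\dots,f_{p'}$ of unit vectors whose coordinate functionals have norm one. Hence
$$F=\sum_{j=1}^{p'}c_j(\xi,y)f_j(w),\qquad|c_j(\xi,y)|\le\nu(\xi,y):=\|F(\xi,y,\cdot)\|_1.$$
Since $F\ge0$ and $\mathbb P_*\le2\mathbb P_0$, we have $\mathbb E_*\nu\le2\kappa$.

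Put $\eta=10^{-5}$ and consider the events
$$E=\{\nu(\xi,y)\le2\kappa/\eta\},\qquad E'=\Big\{\sum_j|f_j(w)|\le p'/\eta\Big\}.$$
Under $\mathbb P_1$, both $(\xi,y)$ and $w$ are uniform. By Markov's inequality, each event fails with probability at most $\eta$. Apply (5.6) to $\Phi=(c_j\mathbf 1_E)_j$ and $\Psi=(f_j\mathbf 1_{E'})_j$. Using $F\ge0$ again,
$$\mathbb E_1[F\mathbf 1_{E\cap E'}]\le\mathbb E_0F+2^{-k}\cdot\frac{2\kappa\sqrt{p'}}\eta\cdot\frac{p'}\eta\le1.2\,\kappa.$$
By (5.5), $(\mathbb E_1\Delta^2)^{1/2}\le\sqrt3\,rs$. We bound $\Delta$ by $F$ on $E\cap E'$ and use the Cauchy–Schwarz inequality on the complement:
$$\mathbb E_1\Delta\le1.2\,\kappa+\sqrt{6\eta}\,rs<0.02\,rs.$$
This contradicts (5.7). $\square$

*Proof of Theorem 3.2:* suppose first that $\alpha L^2\ge n$. Take tasks whose losses are identically zero, and any admissible $A$. Meta-losses are nonnegative and $\psi(nT)\le2n$, so $\mathcal U_T\ge nT/2\ge T\psi(nT)/4$.

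Suppose now that $\alpha L^2<n$. Each step of OGMS has length at most $\alpha L$. Its iterates therefore stay in
$$\Lambda'=\{\lambda\in\Lambda:\|\lambda-\lambda_1\|\le\alpha LT\}.$$
The scheme restricted to $\Lambda'$ has size at most $2\alpha L^2T\le2nT$. Let $A$ and $Q$ be given by Theorem 3.1 for this restriction, and draw the tasks independently from $Q$. Since $\lambda_t$ is independent of task $t$, (2.2) gives
$$\mathbb E\Big[\mathcal U_T-\sum_t\mathcal E_t(A)\Big]\ge\sum_t\mathbb E\big[\mathcal L_t(\lambda_t)-\mathcal E_t(A)\big]\ge c\,T\psi(2nT).$$
Some sequence of tasks does at least as much as the mean, and $\psi(2nT)\ge\psi(nT)/2$. $\square$

The upper bounds rest on the usual analysis of follow-the-regularized-leader, applied to the cone $\mathcal C$.

**Lemma 5.3.** *Run (4.1) with any matrices $S_0\succeq S_1\succeq\dots\succeq S_n\succ0$, and let*
$$\Gamma_n=\sum_{i=1}^nz_i^\top(H_i+S_{i-1}^{-1})^{-1}z_i.$$
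*Then $\|z_i\|^2\le1/2$. For all $\theta\in\Theta$, with $\bar\theta=(\theta,1)$, and all $v\in\mathcal C$,*
$$\sum_i[\ell_i(\theta_i)-\ell_i(\theta)]\le4\big(2Z_n^\top\bar\theta-\|\bar\theta\|_{H_n}^2\big),\tag{5.10}$$
$$2Z_n^\top v\le\|v\|^2_{H_n}+\|v\|^2_{S_n^{-1}}+\Gamma_n.\tag{5.11}$$

*Proof:* the norm bound follows from $\|g_i\|\le4$. Since $z_i^\top\bar\theta=g_i^\top(\theta_i-\theta)/8$, Assumption 2.1 gives (5.10).

Let $F_i$ be the objective in (4.1). For $v\in\mathcal C$, the optimality of $v_i$ gives
$$F_{i-1}(v)\ge F_{i-1}(v_i)+\|v-v_i\|^2_{H_{i-1}+S_{i-1}^{-1}}.$$
Moreover, $S_i^{-1}\succeq S_{i-1}^{-1}$ and $z_i^\top v_i=0$. Hence
$$
\begin{aligned}
F_i(v)&\ge F_{i-1}(v_i)+\|v-v_i\|^2_{H_i+S_{i-1}^{-1}}-2z_i^\top(v-v_i)\\
&\ge\min_{\mathcal C}F_{i-1}-z_i^\top(H_i+S_{i-1}^{-1})^{-1}z_i.
\end{aligned}
$$
As $\min_{\mathcal C}F_0=0$, induction gives $F_n\ge-\Gamma_n$ on $\mathcal C$. This is (5.11). $\square$

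*Proof of Theorem 4.1:* the function (4.3) is a partial infimum of a jointly convex function, so it is convex. It is also $L$-Lipschitz. Taking $\rho=\delta_P$ shows that
$$\mathcal L_\ell(\phi(P))\le\mathcal E_\ell(\operatorname{range}P)+B,$$
so $\mathcal R_r\le B$. The dimension is $p=\sum_{j\le k}d^{2j}\le2d^{2k}$ for $d\ge2$; for $d=1$, $\Lambda$ is a point and one coordinate suffices. Since $\|\phi(P)\|^2\le kr^k$, we have $D\le2n^k$ and $LD\le(12n)^{5k}$. It remains to prove (2.1).

*Step 1: the capped curvature.* Completing the square gives
$$\|v\|^2_{W_i}=\min_u\big\{\|u\|_J^2+\|v-u\|_{H_i}^2\big\}.\tag{5.12}$$
Hence $0=W_0\preceq W_1\preceq\dots\preceq W_n\preceq hI$ and $W_n\preceq H_n$. In particular, the matrices $S_i$ decrease, so Lemma 5.3 applies.

Put $R_i=(J+H_i)^{-1}$ and $u_i=JR_iz_i$. We claim that
$$u_iu_i^\top\preceq W_i-W_{i-1}\preceq I+W_{i-1}.\tag{5.13}$$
The Sherman–Morrison formula gives $W_i-W_{i-1}=(1+z_i^\top R_{i-1}z_i)\,u_iu_i^\top$, which proves the left inequality. For the right one, insert in (5.12) the vector $u$ that is optimal at time $i-1$. Since $\|z_i\|^2\le1/2$ and $J\succeq I$, the added term satisfies
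$$(z_i^\top(v-u))^2\le\|v\|^2+\|u\|^2\le\|v\|^2+\|v\|^2_{W_{i-1}}.$$

*Step 2: bounding $\Gamma_n$.* Write $z_i=u_i+H_iR_iz_i$. For every $v$,
$$2z_i^\top v-\|v\|^2_{H_i+S_{i-1}^{-1}}\le\|u_i\|^2_{S_{i-1}}+\|R_iz_i\|_{H_i}^2.$$
Maximizing over $v$ and using (4.2), we obtain
$$z_i^\top(H_i+S_{i-1}^{-1})^{-1}z_i\le z_i^\top R_iz_i+\mathbb E_{\pi_\lambda}\big[u_i^\top\Sigma_{i-1}(P)u_i\big].$$

For the first term, $z_i^\top R_iz_i=1-\det(J+H_{i-1})/\det(J+H_i)$. By Hadamard's inequality and $\operatorname{tr}H_n\le n$,
$$\sum_iz_i^\top R_iz_i\le\log\frac{\det(J+H_n)}{\det J}\le\frac nh+\log(1+n).\tag{5.14}$$

For the second term, fix $P$ and let $M_i$ be the restriction of $\delta I+PW_iP$ to the range of $P$. By (5.13) and $\delta\ge1$, we have $0\preceq M_i-M_{i-1}\preceq M_{i-1}$. Since $x\le2\log(1+x)$ on $[0,1]$,
$$u_i^\top\Sigma_{i-1}(P)u_i\le a\operatorname{tr}\big[M_{i-1}^{-1}(M_i-M_{i-1})\big]\le2a\log\frac{\det M_i}{\det M_{i-1}}.$$
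The sum over $i$ is at most $2ar\log(1+h/\delta)=2K\log(1+k^2)$.

Finally, $n/h=K$, and $n\le K^3k^2$ implies $\log(1+n)\le3K+\log(1+k^2)$. Therefore
$$\Gamma_n\le4K+3K\log(1+k^2).\tag{5.15}$$

*Step 3: only $k$ moments matter.* Define a polynomial $q(x)=\sum_{j<k}q_jx^j$ by
$$(\delta+x)\,q(x)=1-\frac{\mathsf T_k(1-2x/h)}{\mathsf T_k(1+2\delta/h)}.$$
This is possible because the right side vanishes at $x=-\delta$. We have $\mathsf T_k(1+x)\ge1+k^2x$ for $x\ge0$, so the denominator is at least $3$. It follows that
$$\tfrac23\le(\delta+x)\,q(x)\le\tfrac43\qquad\text{for }0\le x\le h.\tag{5.16}$$

All roots of $\mathsf T_k(1-2x/h)$ are positive, so its coefficients alternate in sign. Their absolute values sum to $\mathsf T_k(1+2/h)\le6^k$. The coefficients $\delta q_j+q_{j-1}$ of $(\delta+x)q(x)$ thus have absolute sum at most $1+6^k/3\le6^k$. Since $\delta\ge1$, induction gives $|q_j|\le6^k$.

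For a vector $\chi$, define
$$f_\chi(P)=\chi^\top Pq(PW_nP)P\chi=\sum_{j<k}q_j\big\langle P^{\otimes(j+1)},\ \chi\otimes W_n^{\otimes j}\otimes\chi\big\rangle.$$
This is a linear function of $\phi(P)$. The Frobenius norm of $W_n$ is at most $\operatorname{tr}H_n\le n$, so this linear function has norm at most $k6^kn^{k-1}\|\chi\|^2\le(12n)^k\|\chi\|^2$. By (5.16),
$$\tfrac12\,\chi^\top\Sigma_n(P)\chi\le\tfrac{3a}4f_\chi(P)\le\chi^\top\Sigma_n(P)\chi.$$
Let $\rho$ be any finitely supported distribution on $\mathcal P$, and put $\eta=\|\mathbb E_\rho\phi(P)-\lambda\|$. We conclude that
$$\tfrac12\,\mathbb E_\rho\big[\chi^\top\Sigma_n(P)\chi\big]\le\mathbb E_{\pi_\lambda}\big[\chi^\top\Sigma_n(P)\chi\big]+a(12n)^k\|\chi\|^2\eta.\tag{5.17}$$

*Step 4: the comparator.* Let $\theta_P$ attain $\mathcal E_\ell(\operatorname{range}P)$. Put
$$\bar\theta_P=(\theta_P,1),\qquad\bar\theta=\mathbb E_\rho\bar\theta_P,\qquad V=\mathbb E_\rho\|\bar\theta_P\|^2_{H_n},\qquad\chi=S_n^{-1}\bar\theta.$$
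Then $\|\bar\theta\|^2_{H_n}\le V$ by convexity, and $\|\chi\|^2\le2h^2$ because $S_n\succeq I/h$.

Choosing $u=(0,-1)$ in (5.12) gives $\|(\theta_P,0)\|^2_{W_n}\le1+\|\bar\theta_P\|^2_{H_n}$. Apply Young's inequality separately to the last coordinate and to the range of $P$:
$$2\chi^\top\bar\theta_P\le1+\chi^\top J^{-1}\chi+\tfrac12\chi^\top\Sigma_n(P)\chi+\tfrac2a\big(\delta+1+\|\bar\theta_P\|^2_{H_n}\big).$$
Average over $\rho$, use (5.17), and subtract $\chi^\top S_n\chi$. Since $a\ge1$, $\delta/a=K$ and $ah^2\le n^3$, this yields
$$\|\bar\theta\|^2_{S_n^{-1}}\le2K+3+2V+2n^3(12n)^k\eta.$$
Now (5.11), with $v=\bar\theta/3$, gives
$$2Z_n^\top\bar\theta\le\tfrac13\big(V+\|\bar\theta\|^2_{S_n^{-1}}\big)+3\Gamma_n\le V+\tfrac53K+3\Gamma_n+\tfrac23n^3(12n)^k\eta.$$
Apply (5.10) to each $\theta_P$, average over $\rho$, and use (5.15):
$$\sum_i\ell_i(\theta_i^\lambda)-\mathbb E_\rho\,\mathcal E_\ell(\operatorname{range}P)\le4\big(2Z_n^\top\bar\theta-V\big)\le B+L\eta.$$
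Taking the infimum over $\rho$ proves (2.1). $\square$

*Proof of Corollary 4.2:* the lower bound in (i) is Theorem 3.1. For the upper bound, apply Theorem 4.1 with
$$k=\Big\lfloor\min\Big(\frac{\sqrt n}r,\ \frac{\log N}{5\log(12n)}\Big)\Big\rfloor\ge1.$$
Then $LD\le N$, $K\le C\psi(N)\log^{2/3}(2n)$, and $1+k^2\le2n$.

For (ii), use this scheme with $N=\sqrt T$ and $\alpha=D/(L\sqrt T)$. The last two terms in (2.2) sum to at most $LD\sqrt T\le T$. Finally, $\psi(\sqrt T)\le C\psi(nT)$, because $T\ge n$. $\square$

*Proof of Proposition 4.3:* let $\Lambda$ be the set of $d\times r$ matrices of operator norm at most $1$. For $\lambda\in\Lambda$, the losses $u\mapsto\ell_i(\lambda u)$ satisfy Assumption 2.1 on the unit ball of $\mathbb R^r$. Run (4.1) on them with $S_i=I$, and map the decisions by $\lambda$. As in (5.14), $\Gamma_n\le(r+1)\log(1+n)$. By Lemma 5.3,
$$\mathcal L_\ell(\lambda)=\min_{\|u\|\le1}\sum_i\ell_i(\lambda u)+8+4(r+1)\log(1+n)$$
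is a valid meta-loss. It is $4n$-Lipschitz in operator norm, hence also in Euclidean norm. Taking for $\lambda$ an orthonormal basis of $U$ proves the first claim.

Since $e^{-x-x^2}\le1-x$ for $|x|\le1/2$, Assumption 2.1 implies that $e^{-\ell_i/16}$ lies below its tangent planes. It is therefore concave. EWA over $M$ strategies then has regret at most $16\log M$ against the best of them [20, Proposition 3.1].

Take a $1/(4nT)$-net of $\Lambda$ in operator norm, with $M\le(12nT)^{rd}$ points. Run EWA over all $nT$ rounds on the corresponding strategies, each restarted at every task. Rounding $\lambda$ to the net changes $\sum_t\mathcal L_t(\lambda)$ by at most $1$. This proves the second claim. $\square$

## 6 Conclusion

For tasks sharing a subspace, we determined the best guarantee that minimizing a convex regret bound can provide, up to logarithmic factors in $n$. It improves on learning in isolation, but for fixed rank it remains polynomial in $n$ unless the scheme has size $\exp(n^{1/2-o(1)})$. Convex relaxations of polynomial size therefore cannot preserve the fast rates of a well-chosen prior, even a prior on two points.

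Two questions remain. Our upper and lower bounds differ by a factor $\log^{5/3}(2n)$. Also, we make no claim about the running time of the schemes in Section 4, and our lower bounds do not restrict efficient non-convex methods. It would be interesting to know whether such methods can beat the exponent $1/3$ on arbitrary sequences of tasks.
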